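# A Short Proof of the Threshold Theorem for Repeated Infrastructure Investments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that can renew a production facility several times must decide at which output price to make each investment. Dahlgren and Leung (2015) showed that the answer is a strictly decreasing sequence of thresholds. In their model the price is a geometric Brownian motion with drift below the discount rate, and the reward is increasing, has one break-even point, grows at most linearly, and satisfies a convexity condition. We prove their theorem in full using one calculus lemma, one induction and one telescoping sum. The proof needs neither a generator computation nor the theory of Snell envelopes, and it does not assume the reduction of multiple stopping to single stopping.

*Keywords:* optimal multiple stopping, real option, refraction time, threshold rule

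*MSC:* 60G40, 62L15

## 1. Introduction

Production equipment wears out, so a decision to build is usually the first of several. When the equipment is short-lived, the later decisions are close enough in time to affect the first. Dahlgren and Leung (2015) model this with $k$ investment opportunities, separated by at least the lifetime $T$. Each pays a reward $\psi$ that depends on a lognormal output price.

Their main theorem concerns increasing rewards of at most linear growth for which $\Lambda\psi=\gamma\psi-x\psi'$ is convex above the break-even price. Here $\gamma>1$ is the usual perpetual call exponent. The theorem identifies each value function with that of a threshold rule. It also shows that an additional opportunity strictly lowers the threshold and strictly raises the value.

The original proof starts from the reduction to single stopping problems of Carmona and Touzi (2008). It then uses a proposition replacing $\psi$ by $\psi^+$, a verification lemma based on Itô's formula, and three inductions: one for the existence of thresholds, one for their order, and one for the order of the values. Three observations shorten this argument.

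1. At every price, the candidate value is touched from above by a function $Ax+Dx^\gamma$ with $A,D\ge0$. Its supermartingale property therefore follows from two lognormal moments.
2. The previous value is bounded by a multiple of $x^\gamma$, and this bound survives the waiting period. It places the next threshold strictly above the break-even price, with no passage to $\psi^+$.
3. A single inequality, $\Lambda v^{(k)}\ge\Lambda v^{(k-1)}$ with strictness above the threshold, carries the whole induction. It yields the next threshold and both orderings.

We keep several ideas from Dahlgren and Leung: the operator $\Lambda$ and its inversion by integration, the preservation of convexity under lognormal averaging, and the comparison of thresholds through $\Lambda$. Maximizing the ratio of a reward to a harmonic function is the method of Beibel and Lerche (1997), and our touching functions are a variant of the harmonic majorants of Christensen and Irle (2011). For call payoffs, Leung et al. (2015, Proposition 2.1) also obtain the strict growth of the values together with a lower bound on the thresholds. The closing telescoping argument is standard.

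Among related works, Carmona and Dayanik (2008) treat multiple stopping for general linear diffusions, and Ano (2026) obtains ordered finite-horizon boundaries under a single-crossing assumption at each level. The closest simplification we know is that of Long and Zhang (2019), who represent the reward as an expected function of a running maximum. In the present model their criteria require $\Lambda$ of the reward to be monotone, or at least to change sign only once. This can fail for the rewards arising here (Remark 2). We know of no earlier proof of the full theorem other than the original.

Section 2 sets up the model. Section 3 proves the lemma and states the theorem, whose proof is in Appendix A. Section 4 recalls the infrastructure application, and Section 5 concludes.

## 2. Problem Formulation

Write $\mathbb R^+=(0,\infty)$, and fix $\sigma>0$, $T>0$ and $r>\alpha$. Let $B$ be a standard Brownian motion with its usual filtration $(\mathcal F_t)$. The price started at $x\in\mathbb R^+$ is
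$$
X_t=xY_t,\qquad Y_t=\exp\left((\alpha-\tfrac12\sigma^2)t+\sigma B_t\right).
$$
Stopping times may be infinite, and every discounted quantity is taken to be zero at an infinite time. Let $\mathcal S^k$ be the set of vectors $(\tau_1,\dots,\tau_k)$ of stopping times with $\tau_{i+1}\ge\tau_i+T$. The value of $k$ opportunities is
$$
v^{(k)}(x)=\sup_{\vec\tau\in\mathcal S^k}\mathbb E_x\left\{\sum_{i=1}^k e^{-r\tau_i}\psi(X_{\tau_i})\right\},\qquad v^{(0)}\equiv0. \tag{1}
$$

Let $\gamma$ be the larger root of $\frac12\sigma^2p(p-1)+\alpha p=r$. Since $r>\alpha$, we have $\gamma>1$. Besides the strong Markov property, we use three standard facts. The first is the pair of moments
$$
\mathbb E_x\{e^{-rt}X_t\}=e^{-(r-\alpha)t}x,\qquad \mathbb E_x\{e^{-rt}X_t^\gamma\}=x^\gamma. \tag{2}
$$
The second concerns the passage time $\theta_b=\inf\{t\ge0:X_t\ge b\}$:
$$
\mathbb E_x\{e^{-r\theta_b}\}=(x/b)^\gamma,\qquad x\le b. \tag{3}
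$$
This holds whatever the sign of $r$. Indeed, under the measure with density process $e^{-rt}Y_t^\gamma$, the drift of $\log X$ is $\kappa=\alpha+(\gamma-\frac12)\sigma^2>0$, so $\theta_b$ is almost surely finite.

The third is optional sampling (Revuz and Yor, 1999, Section II.3): a nonnegative continuous supermartingale $Z$, with $Z_\infty:=0$, satisfies $\mathbb E Z_\tau\le\mathbb E Z_\rho$ for all stopping times $\rho\le\tau$.

Finally, waiting for one lifetime is described by the operator
$$
Pf(x)=e^{-rT}\,\mathbb E\{f(xY_T)\}.
$$
As a positive mixture of dilations, $P$ preserves inequalities, monotonicity and convexity on $\mathbb R^+$. By (2), it fixes $x^\gamma$ and multiplies $x$ by $q=e^{-(r-\alpha)T}<1$.

## 3. Analytical Results

A *reward function with break-even point* $x_0>0$ is a nondecreasing $\psi\in C^1(\mathbb R^+)$ that is negative on $(0,x_0)$, positive on $(x_0,\infty)$, and bounded above by an affine function. These are the standing conditions of Dahlgren and Leung, with one continuous derivative as the only smoothness required.

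It follows that $\psi(x)\le ax$ for some $a>0$. By optional sampling for $e^{-rt}X_t$, the expectations in (1) are then well defined in $[-\infty,\infty)$. We set
$$
C=\frac{a}{1-q}.
$$
For $f\in C^1(\mathbb R^+)$, put $\Lambda f=\gamma f-xf'$, so that
$$
\frac{d}{dx}\,\frac{f(x)}{x^\gamma}=-\frac{\Lambda f(x)}{x^{\gamma+1}}. \tag{4}
$$

### 3.1. Optimal Single Stopping Problem

**Lemma 1.** *Let $g\in C^1(\mathbb R^+)$ be nondecreasing, with $g(x)\le Cx$ and with $\Lambda g$ convex on $(x_0,\infty)$. Suppose that, for some $\mu\ge0$, the inequality $g(x)\le\mu x^\gamma$ holds on $(0,x_0]$ but not on all of $\mathbb R^+$.*

*Then $g(x)/x^\gamma$ attains its global maximum $m>0$ at a point $b>x_0$, and the function*
$$
w(x)=\begin{cases}mx^\gamma,&x\le b,\\ g(x),&x\ge b,\end{cases}
$$
*has the following properties.*

*(a) $w>0$ and $g(x)\le w(x)\le\min\{mx^\gamma,Cx\}$.*

*(b) $w\in C^1(\mathbb R^+)$ and $0\le w'\le\gamma C$. The function $\Lambda w$ is convex on $\mathbb R^+$, zero on $(0,b]$ and positive on $(b,\infty)$. It equals $\Lambda g$ on $[b,\infty)$.*

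*(c) The process $e^{-rt}w(X_t)$ is a supermartingale.*

**Remark 1.** By (a), (c) and optional sampling, $\mathbb E_x\{e^{-r\tau}g(X_\tau)\}\le w(x)$ for every stopping time $\tau$. By (3), equality holds for $\theta_b$. Thus $w$ is the single stopping value of $g$.

**Proof.** The continuous ratio $g(x)/x^\gamma$ exceeds $\mu$ somewhere. It is at most $\mu$ on $(0,x_0]$, and it is bounded above by $Cx^{1-\gamma}$, which tends to zero at infinity. It therefore attains a global maximum $m>\mu$ at some $b>x_0$.

(a) The choice of $m$ gives $g\le w\le mx^\gamma$. For $x\le b$ we have $0<w(x)=g(b)(x/b)^\gamma\le Cx$. For $x\ge b$ we have $0<g(b)\le w(x)\le Cx$.

(b) By (4), $\Lambda g(b)=0$. The ratio is larger at $b$ than at $x_0$, so (4) and the mean value theorem show that $\Lambda g$ is negative somewhere in $(x_0,b)$. Being convex, $\Lambda g$ is therefore strictly increasing on $[b,\infty)$.

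The equation $\Lambda g(b)=0$ also says that the two pieces of $w$ have the same derivative at $b$. Hence $w\in C^1$, and $\Lambda w$ is zero up to $b$ and equals the increasing convex function $\Lambda g$ from there on. So $\Lambda w$ is convex, and positive beyond $b$. Since $w$ is nondecreasing and $\Lambda w\ge0$, we get $0\le xw'\le\gamma w\le\gamma Cx$.

(c) Since $\Lambda w$ is convex and vanishes near zero, $\Lambda w(x)/x$ is nondecreasing. Fix $y>0$ and put $A=\Lambda w(y)/((\gamma-1)y)\ge0$. By (4),
$$
\frac{d}{dx}\,\frac{w(x)-Ax}{x^\gamma}=\frac1{x^{\gamma}}\left(\frac{\Lambda w(y)}{y}-\frac{\Lambda w(x)}{x}\right).
$$
Thus $(w(x)-Ax)/x^\gamma$ is largest at $x=y$. Its value $D$ there is nonnegative, because it tends to zero at infinity. So $w(x)\le Ax+Dx^\gamma$ for all $x$, with equality at $y$, and (2) gives
$$
\mathbb E_y\{e^{-rt}w(X_t)\}\le Ay+Dy^\gamma=w(y).
$$
As $y$ and $t$ are arbitrary, the Markov property gives (c). $\square$

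### 3.2. Optimal Multiple Stopping Problem

The following is Theorem 1 of Dahlgren and Leung (2015), with the optimal rule made explicit. Their further hypothesis that $\Lambda\psi$ increases for large $x$ is not needed. The proof is in Appendix A.

**Theorem 1.** *In the model of Section 2, let $\psi$ be a reward function with break-even point $x_0$, and suppose that $\Lambda\psi$ is convex on $(x_0,\infty)$. Then there are thresholds $x_1^*>x_2^*>\cdots$, all greater than $x_0$, such that for every $k\ge1$,*
$$
v^{(k)}(x)=\psi^{(k)}(x\vee x_k^*)\left[1\wedge\left(\frac{x}{x_k^*}\right)^\gamma\right],\qquad\text{where }\ \psi^{(k)}=\psi+Pv^{(k-1)}. \tag{5}
$$
*Each $v^{(k)}$ is continuously differentiable, and*
$$
v^{(k-1)}(x)<v^{(k)}(x)\le Cx,\qquad x\in\mathbb R^+.
$$
*In particular, the values are bounded on bounded sets, uniformly in $k$. The supremum in (1) is attained by making the $i$-th investment at the first permitted time at which $X_t\ge x^*_{k+1-i}$.*

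**Remark 2.** Under these hypotheses, $\Lambda\psi^{(k)}$ can change sign twice above $x_0$. Take parameters with $\gamma=2$, and let
$$
\psi(x)=\varepsilon(x-1)+\frac{((x-1)^+)^2}{x},\qquad\varepsilon>0.
$$
Then $x_0=1$, and $\Lambda\psi(x)=\varepsilon(x-2)+x-4+3/x$ for $x\ge1$. This function is convex, and positive for $x\ge3$. Hence $x_1^*<3$ and $\Lambda v^{(1)}(x)\ge(x-4)^+$. By identity (A.1) below,
$$
\Lambda\psi^{(2)}(1)\ge-\varepsilon+e^{-rT}\,\mathbb E\{(Y_T-4)^+\},
$$
which is positive for small $\varepsilon$. By the proof of Lemma 1(b), $\Lambda\psi^{(2)}$ is negative somewhere in $(1,x_2^*)$ and positive beyond $x_2^*$. This is why Lemma 1 selects the threshold by global maximization.

## 4. Application to Infrastructure Investments

We recall the calculation by which Dahlgren and Leung apply the theorem. It plays no part in the proof. Consider a facility with investment cost $I>0$, operating cost $c>0$ and lead time $\nu>0$, which can be idled whenever production is unprofitable. Its reward is
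$$
\psi(x)=-I+\int_\nu^{\nu+T}e^{-rt}\,\mathbb E_x\{(X_t-c)^+\}\,dt.
$$
Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $d_+(t)=[\ln(x/c)+(\alpha+\frac12\sigma^2)t]/(\sigma\sqrt t)$. Then
$$
\psi'(x)=\int_\nu^{\nu+T}e^{-(r-\alpha)t}\,\Phi(d_+(t))\,dt
$$
is positive, increasing and bounded. Since $\psi(0+)=-I$, the function $\psi$ is a reward function. Further differentiation gives
$$
(\Lambda\psi)''(x)=\int_\nu^{\nu+T}e^{-(r-\alpha)t}\,\frac{\phi(d_+(t))}{x\sigma^3t^{3/2}}\left(\ln\frac xc+\kappa t\right)dt.
$$
Theorem 1 therefore applies whenever $x_0\ge ce^{-\kappa\nu}$.

## 5. Conclusions

The threshold theorem rests on the behavior of $x$ and $x^\gamma$ under discounted expectation. The first bounds the values uniformly in $k$, the second keeps the thresholds above the break-even price, and their nonnegative combinations verify optimality. The argument relies on the scaling $X_t=xY_t$ and does not address mean-reverting prices.

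## Appendix A. Proof of Theorem 1

We construct candidates $w_k$ and then show that $w_k=v^{(k)}$. Note first that if $f\in C^1(\mathbb R^+)$ has a bounded derivative, dominated convergence gives $Pf\in C^1$ and $(Pf)'(x)=e^{-rT}\mathbb E\{Y_Tf'(xY_T)\}$. Hence
$$
\Lambda Pf=P\Lambda f. \tag{A.1}
$$
By Lemma 1(b), this applies to every $w$ that the lemma produces.

**Construction.** Put $w_0=0$. We show by induction on $k\ge1$ that Lemma 1 applies to $g_k=\psi+Pw_{k-1}$, and that the resulting $b_k$, $m_k$ and $w_k$ satisfy
$$
\delta_k:=\Lambda(w_k-w_{k-1})\ge0\ \text{ on }\mathbb R^+,\qquad \delta_k>0\ \text{ on }(b_k,\infty). \tag{A.2}
$$
For $k=1$, the lemma applies to $g_1=\psi$ with $\mu=0$, and (A.2) is part of (b).

Assume the claim up to $k$. By (a), $(w_k-w_{k-1})/x^\gamma$ vanishes at infinity, so integrating (4) gives
$$
w_k(x)-w_{k-1}(x)=x^\gamma\int_x^\infty\frac{\delta_k(y)}{y^{\gamma+1}}\,dy>0. \tag{A.3}
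$$
Now $g_{k+1}-g_k=P(w_k-w_{k-1})$, and $X_T>b_k$ has positive probability from every starting point. Therefore
$$
g_{k+1}>g_k\quad\text{and}\quad\Lambda g_{k+1}-\Lambda g_k=P\delta_k>0\qquad\text{on }\mathbb R^+. \tag{A.4}
$$

The function $g_{k+1}$ is $C^1$, nondecreasing, and at most $(a+qC)x=Cx$. By (A.1) and (b), $\Lambda g_{k+1}=\Lambda\psi+P\Lambda w_k$ is convex on $(x_0,\infty)$. Since $\psi\le0$ on $(0,x_0]$ and $P$ fixes $x^\gamma$, (a) and (A.4) give
$$
g_{k+1}(x)\le Pw_k(x)\le m_kx^\gamma\quad(x\le x_0),\qquad g_{k+1}(b_k)>g_k(b_k)=m_kb_k^\gamma.
$$
So Lemma 1 applies to $g_{k+1}$ with $\mu=m_k$.

On $[b_k,\infty)$ we have $\Lambda g_{k+1}>\Lambda g_k\ge0$, whereas $\Lambda g_{k+1}(b_{k+1})=0$. Hence
$$
x_0<b_{k+1}<b_k. \tag{A.5}
$$
It follows that $\delta_{k+1}$ equals $\Lambda w_{k+1}$ on $(0,b_k)$ and $P\delta_k$ on $[b_k,\infty)$. By (b) and (A.4), this proves (A.2) for $k+1$ and completes the induction.

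**Optimality.** Fix $\vec\tau\in\mathcal S^k$, and let $\rho_1=0$ and $\rho_{i+1}=\tau_i+T$. Thus $\rho_i\le\tau_i$ is the first time at which the $i$-th investment is permitted. For $1\le i\le k+1$, put
$$
V_i=\mathbb E_x\{e^{-r\rho_i}w_{k+1-i}(X_{\rho_i})\}.
$$
These numbers are finite by (c), with $V_1=w_k(x)$ and $V_{k+1}=0$. For $i\le k$ and $j=k+1-i$,
$$
\mathbb E_x\{e^{-r\tau_i}\psi(X_{\tau_i})\}+V_{i+1}
=\mathbb E_x\{e^{-r\tau_i}g_j(X_{\tau_i})\}
\le\mathbb E_x\{e^{-r\tau_i}w_j(X_{\tau_i})\}
\le V_i. \tag{A.6}
$$
The three steps use, in order, the strong Markov property at $\tau_i$, part (a), and part (c) with optional sampling. Summing over $i$ gives $v^{(k)}\le w_k$.

Now choose successively $\tau_i=\inf\{t\ge\rho_i:X_t\ge b_j\}$. The first inequality in (A.6) becomes an equality, because $g_j=w_j$ on $[b_j,\infty)$. So does the second. Indeed, $\tau_i=\rho_i$ unless $\rho_i<\infty$ and $X_{\rho_i}<b_j$, and on that event the strong Markov property and (3) give
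$$
\mathbb E_x\{e^{-r\tau_i}w_j(X_{\tau_i})\mid\mathcal F_{\rho_i}\}
=e^{-r\rho_i}\left(\frac{X_{\rho_i}}{b_j}\right)^\gamma m_jb_j^\gamma
=e^{-r\rho_i}w_j(X_{\rho_i}).
$$

This rule is therefore optimal, and $v^{(k)}=w_k$ for every $k$. Consequently $\psi^{(k)}=g_k$, and with $x_k^*=b_k$, formula (5) is the definition of $w_k$. The thresholds are ordered by (A.5) and the values by (A.3). The bound $v^{(k)}(x)\le Cx$ and continuous differentiability come from Lemma 1(a) and (b). $\square$
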